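# Tight Sample Complexity of Transformers with Hidden Chain-of-Thought

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang, Srebro and Li proved that a hard-attention Transformer with depth $L$ and $W$ parameters has VC dimension $O(WL\log(TW))$ on inputs of length $T$. We strengthen this theorem. The number of labelings of $N\ge 2W$ inputs is at most $(N/W)^{O(W)}2^{O(W\Lambda)}$, where $\Lambda\le L\log(4TW)$ always, and $\Lambda=O(L\log(2TW/L))$ when the parameters are concentrated in a few layers. In particular, the exponent of $N$ does not depend on the depth.

We use this to solve their open problem on learning from final answers alone. For $T'$ autoregressive steps over $K$ tokens, the worst-case sample complexity is $\Theta\big(WL\log((T+T')W)+WT'\log K\big)$ under average-hard attention, provided $T+T'\ge L$ and the prompt has at least logarithmic length. For single-head leftmost-hard attention and long enough prompts, the second term becomes $W\gamma\log(KT'/\gamma)$ with $\gamma=\min\{T',2^L\}$.

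## 1 Introduction

A Transformer performs sequential computation in two ways: through its layers, and through the tokens it generates before answering. Both enlarge the class of functions it represents, so both can increase the number of examples needed to learn it. We determine how these two costs combine. Weights are arbitrary reals throughout, and we study only the statistical cost of learning.

For ReLU networks with $W$ weights and $L$ layers, the largest VC dimension lies between $\Omega(WL\log(W/L))$ and $O(WL\log W)$ (Bartlett et al., 1998, 2019). Yang, Srebro and Li (2026), henceforth YSL, obtained the corresponding bounds $\Omega(WL\log(TW/L))$ and $O(WL\log(TW))$ for hard-attention Transformers. They also analyzed learning from complete chain-of-thought (CoT) traces of length $T'$, and asked what happens when the traces are unavailable. Other attention rules have since been studied by Dooley et al. (2026) and Su and Liu (2026).

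Learning from complete traces is now understood for general classes. Li (2026) proved the optimal rate using a one-inclusion learner; see also Altabaa et al. (2026). Without traces, Joshi et al. (2025) showed that $T'$ steps multiply the VC dimension of a binary class by at most $O(T')$. Hanneke et al. (2026) showed that essentially every growth rate from constant to linear occurs. The rate must therefore be found class by class, and Doron-Arad et al. (2026) study it for linear thresholds. **For Transformers, does each hidden token cost as much as another forward pass?**

**Transformer Growth Function.** The proof of YSL applies a polynomial sign bound at every layer to all $N$ inputs. Its bound on the number of labelings therefore grows like $N^{O(WL)}$. Theorem 1 reduces the exponent to $O(W)$. It also replaces $\log W$ in the VC bound by $\log(2W/L)+\mathcal E$, where $\mathcal E\le\log(L+1)$ is the entropy of the distribution of parameters over layers.

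**Autoregressive Generation with Hidden Tokens.** The smaller exponent makes depth and generation length contribute additively. One hidden token costs $\Theta(W\log K)$, whatever the depth (Theorems 3 and 4). The tie-breaking rule of attention, which plays no role in the bounds of YSL, now changes the dependence on $T'$ from linear to logarithmic (Theorem 5).

In the table, $T_{\rm ctx}=T+T'$. Sample sizes are multiplied by the error $\varepsilon$, at constant confidence. The $\Theta$ entries are worst cases over architectures, in the ranges given in Section 4.

| Quantity | Earlier bound | This paper |
|---|---|---|
| VC dimension | $O(WL\log(TW))$ | $O(WL(\log(2TW/L)+\mathcal E))$ |
| Log growth function | $O(WL\log(TN))$ | $O(WL\log(TW)+W\log(N/W))$ |
| Teacher forcing | $O(WL\log(T_{\rm ctx}W)\log\frac1\varepsilon)$ | $O(WL\log(T_{\rm ctx}W)+W\log\frac1\varepsilon)$ |
| End-to-end, average-hard | $O(WL\log(T_{\rm ctx}W)+WLT'\log K)$ | $\Theta(WL\log(T_{\rm ctx}W)+WT'\log K)$ |
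| End-to-end, leftmost-hard, one head | as above | $\Theta(WL\log(T_{\rm ctx}W)+W\gamma\log(KT'/\gamma))$ |

The earlier end-to-end entry follows by combining the growth bound of YSL with the enumeration of traces of Joshi et al. We do not close the gap between $\log(TW/L)$ and $\log(TW)$ for evenly distributed parameters. That gap is unbounded only when $TW/L=L^{o(1)}$.

The main tool is a lemma that bounds the number of computation patterns on $N$ inputs in terms of the number on $2W$ inputs. Its proof uses a maximal-set argument, borrowed from work on query-to-communication lifting (Göös et al., 2016) and sunflowers (Alweiss et al., 2021). Our lower bounds move bit extraction (Bartlett et al., 1998) and the recursive retrieval of YSL into the generated trace.

## 2 Preliminaries: Transformers and Autoregressive CoT

Logarithms are base two, and the vocabulary is $\Sigma=\{0,\dots,K-1\}$ with $K\ge2$. The symbols $c,C,C_0$ denote positive absolute constants, with $C_0$ a large integer.

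### 2.1 Transformers

**Layers.** We use the model of YSL, with exact real arithmetic and no layer normalization. Each of $L$ blocks applies causal multi-head attention and then a position-wise ReLU network (FFN) of bounded depth. Residual connections are allowed. Queries, keys and values are affine functions of the representations, and the outputs of the heads are added.

An *average-hard* head returns the mean value over the visible positions of maximal score. A *unique-hard* head returns the value at the leftmost such position. Everything we prove for leftmost attention also holds for rightmost attention.

**Input and Output.** A classifier takes a sequence of real vectors and thresholds a linear function of the last representation. A generator takes tokens, adds a learned token embedding to an arbitrary fixed positional encoding (PE), and outputs the token with the largest logit, using a fixed rule for ties. The PE belongs to the architecture. The token embedding is counted among the parameters, so $K\le W$ for generators. For classifiers we set $K=2$.

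**Hypothesis Classes.** An architecture defines a class by letting its parameter vector $\theta$ range over $\mathbb R^W$. The growth function $\Pi(N)$ is the largest number of output vectors that the class realizes on $N$ inputs of length at most $T$.

Split the parameters into *groups*. Group $\ell\ge1$ contains the $w_\ell$ parameters of block $\ell$. Group $0$ contains the $w_0$ parameters of the input and output layers. Define
$$
\mathcal E=\sum_{\ell=0}^L\frac{w_\ell}{W}\log\frac{W}{w_\ell},
\qquad
\Lambda(T)=L\Big(\log\frac{2TW}{L}+\mathcal E\Big).
$$
Since $\mathcal E\le\log(L+1)$, we have $\Lambda(T)\le L\log(4TW)$.

### 2.2 Autoregressive Generation

On a prompt $X\in\Sigma^T$, a generator $f$ produces the trace $Z\in\Sigma^{T'}$ given by $Z[t]=f(X\,\Vert\,Z[{:}t])$ for $0\le t<T'$. Its *answer* is $Z[T'-1]$.

## 3 Growth Function and VC-Dimension of Transformers

### 3.1 Upper Bound

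**Theorem 1 (Growth Function Upper Bound).** *For every architecture, under either attention rule, and for every $N\ge2W$,*
$$
\log\Pi(N)\le C\,W\Big(\Lambda(T)+\log\frac{KN}{W}\Big).
$$
*In particular, every classifier architecture satisfies*
$$
\mathrm{VCdim}=O\Big(WL\Big(\log\frac{2TW}{L}+\mathcal E\Big)\Big).
$$

**Proof Sketch.** Call the outcomes of all comparisons in a forward pass its *transcript*.

*Step 1: Few inputs.* The tested polynomials have total degree $O(L)$, but only bounded degree in each group. A sign bound that uses this fact, applied layer by layer, counts the joint transcripts on $2W$ inputs.

*Step 2: Many inputs.* Take one parameter vector for each joint transcript on $N$ inputs. To identify one of these vectors, first reveal its transcripts on at most $2W$ suitably chosen inputs. Each of its other transcripts is then common among the vectors that remain. There are few common transcripts, so one application of the sign bound handles all layers and all remaining inputs together.

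The full proof is in Appendix B. ∎

### 3.2 Lower Bound

**Theorem 2 (Growth Function Lower Bound).** *Let $L\ge C_0$, $W\ge C_0L$ and $T\ge1$. Under either attention rule, some classifier architecture with depth at most $L$ and at most $W$ parameters has $\mathrm{VCdim}\ge cWL\log(TW/L)$ and*
$$
\log\Pi(N)\ge c\min\Big\{N,\;WL\log\frac{TW}{L}+W\log\frac NW\Big\}\qquad\text{for all }N\ge2W.
$$
*If $W\ge L\log^2L$, this architecture has $\mathcal E=O(1)$.*

The VC lower bound itself is due to YSL. Appendix C gives a version of the construction that controls $\mathcal E$ and that we reuse later.

For $W\ge L\log^2L$, the two theorems determine the largest VC dimension and log growth function among architectures of bounded entropy, up to constant factors. For example, if $T=O(1)$ and $W\asymp L\log^2L$, this VC dimension is $\Theta(WL\log\log L)$. The earlier upper bound was $O(WL\log L)$.

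## 4 Autoregressive Transformers with Hidden CoT

### 4.1 Learning with Hidden Tokens

Fix a set of *hidden steps* in $\{0,\dots,T'-2\}$, and let $T_{\rm hid}$ be its size. Write $\mathrm{obs}_f(X)$ for the trace of $f$ with these steps deleted.

The learner receives pairs $(X,\mathrm{obs}_{f_*}(X))$. The prompts are i.i.d. from an unknown distribution, and $f_*$ belongs to the class. Let $m^*(\varepsilon,\delta)$ be the least sample size at which some learner, for every distribution and target, predicts the answer with error at most $\varepsilon$ with probability at least $1-\delta$.

The rule $\mathrm{Cons}$ returns any generator in the class that reproduces all the observations. For $T_{\rm hid}=0$ this is teacher forcing. For $T_{\rm hid}=T'-1$, the *end-to-end* case, it is empirical risk minimization on answers.

### 4.2 The Cost of a Hidden Token

**Theorem 3 (Hidden CoT Upper Bound).** *For any generator architecture and any set of hidden steps, let*
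$$
V=W\Lambda(T_{\rm ctx})+W(T_{\rm hid}+1)\log K=O\big(WL\log(T_{\rm ctx}W)+WT_{\rm hid}\log K\big).
$$
*Then $m^*(\varepsilon,\delta)=O\big((V+\log\frac1\delta)/\varepsilon\big)$. Moreover, $\mathrm{Cons}$ learns from*
$$
O\left(\frac{V+W\log(1/\varepsilon)+\log(1/\delta)}{\varepsilon}\right)
$$
*examples.*

**Theorem 4 (Hidden CoT Lower Bound).** *Let $L\ge C_0$, $W\ge C_0(L+K)$ and $T\ge C_0\log(WT')$. For every set of hidden steps, some average-hard architecture with depth at most $L$ and at most $W$ parameters satisfies*
$$
m^*(\varepsilon,\delta)\ge c\,\frac{WL\log(T_{\rm ctx}W/L)+WT_{\rm hid}\log K+\log(1/\delta)}{\varepsilon}
$$
*for all $\varepsilon\le1/8$ and $\delta\le1/100$.*

The two bounds on $m^*$ agree up to constants whenever $T_{\rm ctx}\ge L$. In that range, $L\log(T_{\rm ctx}W)/\log K$ tokens can be hidden without changing the order of the worst-case sample complexity. Also, $\mathrm{Cons}$ attains the optimal rate, with no extra $\log(1/\varepsilon)$ factor, for all $\varepsilon\ge(T_{\rm ctx}W)^{-L}$.

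**Proof Sketch.** One example involves at most $T'K^{T_{\rm hid}}$ contexts, and Theorem 1 charges only $O(W)$ times the logarithm of this number. For the lower bound, the prompt selects one of $\Theta(W)$ stored integers. Each hidden step prints its next digit. An averaging head subtracts the digits already printed, so no real-valued state has to pass between steps. See Appendices D and E. ∎

### 4.3 Unique-Hard Attention

The construction just described averages over the entire trace, which a unique-hard head cannot do. For $\Gamma\ge1$ define
$$
\Phi(\Gamma)=\gamma\log\frac{KT'}{\gamma},\qquad\text{where }\gamma=\min\{\Gamma,T'\}.
$$

**Theorem 5 (End-to-End Learning with Unique-Hard Attention).** *Consider the end-to-end case for unique-hard architectures with at most $h\ge1$ heads per block.*

1. *Both conclusions of Theorem 3 hold with $V=W\Lambda(T_{\rm ctx})+W\,\Phi\big((h+1)^L\big)$.*
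2. *If $L\ge C_0$, $W\ge C_0(hL+K)$ and $T\ge C_0(W+\log T')$, then some such architecture with depth at most $L$ and at most $W$ parameters satisfies*
$$
m^*(\varepsilon,\delta)\ge c\,\frac{WL\log(T_{\rm ctx}W)+W\,\Phi\big((h+1)^{L-C_0}\big)+\log(1/\delta)}{\varepsilon}
$$
*for all $\varepsilon\le1/8$ and $\delta\le1/100$.*

For bounded $h$, the two parts agree up to constant factors. In general they agree up to an additive constant in the depth. For long traces, the sample complexity is thus logarithmic in $T'$ and exponential in $L$.

**Proof Sketch.** Once the attention choices are known, a representation is built from at most $(h+1)^L$ positions, as in the normal form of Hao et al. (2022). We enumerate these small parts of the trace and show that the comparisons made on them determine the whole rollout. For the lower bound, the generator prints $\gamma$ digits, each in its own segment of the trace. It sums the segments with a tree of arity $h+1$. See Appendices D and E. ∎

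## 5 Discussion

**Other Activations.** For piecewise-polynomial activations with bounded degree and boundedly many pieces, treat all parameters as a single group of degree $2^{O(L)}$. The same proofs give our upper bounds with $\Lambda(T)$ replaced by $L^2+L\log(2TW)$. The terms for hidden tokens do not change.

**Precision.** Our lower bounds use weights with many bits. This is unavoidable, since an architecture with $p$-bit weights has at most $2^{pW}$ hypotheses.

**Open Problems.** Can $\mathcal E$ be removed from Theorem 1? For $T=1$ this is essentially the gap left by Bartlett et al. (2019). Does Theorem 4 hold without a positional encoding?

## A Technical Preliminaries

We use four published facts.

**(F1)** (Morgan and Sommese, 1987.) A system of $W$ polynomial equations in $\theta$, each of degree at most $\Delta$ in every group, has at most $\Delta^W\,W!/\prod_\ell w_\ell!$ nonsingular solutions. This number is at most $\Delta^W2^{W\mathcal E}$.

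The other three concern realizable learning of a binary class with growth function $\Pi$ and VC dimension $d$.

**(F2)** (Blumer et al., 1989.) For $m\ge8/\varepsilon$ examples, the probability that some consistent hypothesis has error above $\varepsilon$ is at most $2\Pi(2m)2^{-\varepsilon m/2}$.

**(F3)** (Hanneke, 2016.) Given $O((d+\log\frac1\delta)/\varepsilon)$ examples, run any consistent learner for the class on an odd number of prescribed subsamples. With probability at least $1-\delta$, the majority vote has error at most $\varepsilon$.

**(F4)** (Blumer et al., 1989; Ehrenfeucht et al., 1989.) If $d\ge2$, $\varepsilon\le1/8$ and $\delta\le1/100$, every learner needs $\Omega((d+\log\frac1\delta)/\varepsilon)$ examples.

The next lemma follows the classical arguments of Milnor (1964) and Warren (1968). Related component bounds appear in Rojas (2000). We include the proof because the dependence on the groups matters.

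**Lemma 6 (Sign Vectors).** *Let $P_1,\dots,P_m$, with $m\ge W$, have degree at most $D\ge1$ in every group. Put $\beta=8eD\,2^{\mathcal E}$. These polynomials realize at most $(\beta m/W)^W$ sign vectors in $\{-1,0,1\}^m$.*

*Proof.* We first show that the common real zero set $Z$ of any finite family of such polynomials has at most $(2D)^W2^{W\mathcal E}$ connected components.

Let $P$ be the sum of their squares. Choose one point in each component of $Z$, and let $R$ exceed the norms of these points. For $\eta>0$ put
$$
F=P+\eta(\|\theta\|^2-R^2),\qquad A_\eta=\{F\le0\}.
$$
As $\eta\downarrow0$, the compact sets $A_\eta$ decrease to $Z\cap\{\|\theta\|\le R\}$. A nested intersection of compact connected sets is connected. Hence, for small $\eta$, the chosen points lie in different components of $A_\eta$.

By Sard's theorem there is an arbitrarily small vector $a$ for which all critical points of $F+\langle a,\theta\rangle$ are nondegenerate. Minimize this function over each component of $A_\eta$ that contains a chosen point. Since $F<0$ at the chosen point and $a$ is small, $F<0$ at the minimizer. The minimizer is therefore interior to the component, and so it is a nonsingular solution of $\nabla F=-a$. Now (F1) with $\Delta=2D$ proves the claim.

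Next, fix one witness for each realized sign vector. Choose $\eta_i>0$ so small that $|P_i|>2\eta_i$ at every witness where $P_i\ne0$. Call $i$ *active* at $\theta$ if $P_i(\theta)\in\{\pm\eta_i,\pm2\eta_i\}$. A polynomial image of $\mathbb R^W$ in $\mathbb R^{W+1}$ has measure zero. We may thus choose the $\eta_i$ so that no point has more than $W$ active indices.

For a realized sign vector $\sigma$, define
$$
S_\sigma=\{\theta:\ \sigma_iP_i(\theta)\ge2\eta_i\text{ if }\sigma_i\ne0,\quad |P_i(\theta)|\le\eta_i\text{ if }\sigma_i=0\}.
$$
These sets are closed, nonempty and pairwise disjoint. Take $\theta_\sigma\in S_\sigma$ with an inclusion-maximal active set $I$, and let
$$
Z=\{\theta:P_i(\theta)=P_i(\theta_\sigma)\text{ for all }i\in I\}.
$$
By maximality, the constraints outside $I$ are strict everywhere on $Z\cap S_\sigma$. So $Z\cap S_\sigma$ is open and closed in $Z$, and $S_\sigma$ contains a whole component of $Z$.

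There are at most $\sum_{j\le W}\binom mj4^j\le(4em/W)^W$ possible sets $Z$. Multiplying by the component bound finishes the proof. ∎

**Lemma 7 (From Growth to Samples).** *Suppose a binary class satisfies $\log\Pi(N)\le C(V+W\log(N/W))$ for all $N\ge2W$, where $V\ge W$. Then its VC dimension is $O(V)$, and $O((V+W\log\frac1\varepsilon+\log\frac1\delta)/\varepsilon)$ examples suffice for every consistent learner.*

*Proof.* For all $x,\alpha>0$ we have $\log x\le\alpha x+\log(1/\alpha)$. Taking $\alpha=1/(2C)$ shows that a shattered set of size $N\ge2W$ satisfies $N/2\le CV+CW\log(2C)$. Taking $\alpha=\varepsilon/(8C)$ gives, for $m\ge W$,
$$
\log\Pi(2m)\le CV+\varepsilon m/4+CW\log(8C/\varepsilon).
$$
Substitute this into (F2). ∎

## B Proof of the Growth Function Upper Bound (Theorem 1)

### B.1 Transcripts

For use in Appendix D, we allow slightly more general inputs. A *pruned input* has position sets
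$$
\{0,\dots,T-1\}\supseteq J_0\supseteq\dots\supseteq J_L\ne\emptyset
$$
and a token or embedding at each position of $J_0$. Positions keep their original PE. Block $\ell$ is evaluated only at positions $i\in J_\ell$, and these attend to $\{p\in J_{\ell-1}:p\le i\}$. The output is read at $\max J_L$. For an ordinary input, all the $J_\ell$ coincide.

Divide the forward pass into *rounds* of sign tests:

- Each block starts with a round that tests the score difference for every head, query and pair of visible keys.
- It continues with one round per ReLU layer, testing all pre-activations.
- A final round tests all differences of logits, or the output of the classifier.

Round $r$ has at most $s_r$ tests, where $s_r=w_\ell T^3$ within block $\ell$ and $s_r=K^2$ in the final round. The *transcript* $\tau_x(\theta)$ lists the ternary signs of all tests on input $x$. It determines the output. Let $G(N)$ be the largest number of joint transcripts on $N$ pruned inputs.

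Once its signs are fixed, a block acts as an affine map on the sequence of representations. The coefficients of this map are polynomials of bounded degree in the parameters of that block alone. Scores are products of two such representations with the query and key maps. Consequently, given $x$ and the signs from earlier rounds, every test is a fixed polynomial in $\theta$ of degree at most an absolute constant $D$ in each group.

This has two consequences. First, applying Lemma 6 round by round to $2W$ inputs gives
$$
G(2W)\le\prod_r(2\beta s_r)^W. \tag{1}
$$
Second, each transcript $\tau$ realized on $x$ comes with a list of at most $s=\sum_rs_r$ polynomials. By induction on the rounds, $\tau_x(\theta)=\tau$ holds exactly when these polynomials have the signs $\tau$ at $\theta$.

### B.2 From $2W$ Inputs to $N$ Inputs

**Lemma 8 (Extrapolation).** *For $N\ge2W$,*
$$
G(N)\le G(2W)^2\Big(\frac{eN}{2W}\Big)^{4W}\Big(\frac{\beta sN}{W}\Big)^{2W}.
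$$

*Proof.* Fix inputs $x_1,\dots,x_N$. Let $\mathcal S$ contain one parameter vector for each joint transcript. We may assume $|\mathcal S|>1$. Put $B=|\mathcal S|^{1/(2W)}>1$.

For $\theta\in\mathcal S$ and $I\subseteq[N]$, let $\mathcal S_I(\theta)$ consist of the members of $\mathcal S$ that have the same transcript as $\theta$ on every $x_i$ with $i\in I$. For each $\theta$, choose an inclusion-maximal set $I$ such that
$$
|\mathcal S_I(\theta)|\le|\mathcal S|\,B^{-|I|}.
$$
Such a set exists because the empty set qualifies. The left side is at least $1$, so $|I|\le2W$.

The *label* of $\theta$ is this set $I$ together with the transcripts of $\theta$ on $(x_i)_{i\in I}$. The number of labels is at most
$$
\sum_{j\le2W}\binom NjG(j)\le\Big(\frac{eN}{2W}\Big)^{2W}G(2W).
$$

Fix a label. It determines the set $\mathcal R=\mathcal S_I(\theta)$. Call a transcript on $x_i$ *common* if at least $|\mathcal R|/B$ members of $\mathcal R$ produce it. Each input has at most $B$ common transcripts.

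Every $\theta$ with this label produces a common transcript on every input. For $i\in I$ this is immediate. For $i\notin I$, maximality gives
$$
|\mathcal S_{I\cup\{i\}}(\theta)|>|\mathcal S|\,B^{-|I|-1}\ge|\mathcal R|/B.
$$

Collect the polynomials of all common transcripts of all inputs. There are at most $NBs$ of them. Two vectors with this label that give these polynomials the same signs have the same joint transcript, and hence are the same member of $\mathcal S$. By Lemma 6, padding with zero polynomials if necessary, at most $(\beta NBs/W)^W$ vectors carry the label. Therefore
$$
|\mathcal S|\le\Big(\frac{eN}{2W}\Big)^{2W}G(2W)\Big(\frac{\beta sN}{W}\Big)^WB^W.
$$
Divide by $B^W=|\mathcal S|^{1/2}$ and square. ∎

### B.3 Final Bound

Each block has $O(1)$ rounds, and $\log\beta=\mathcal E+O(1)$. By concavity, $\sum_{\ell\ge1}\log w_\ell\le L\log(W/L)$. Thus
$$
\log(\beta s)\le\sum_r\log(2\beta s_r)=O(\Lambda(T)+\log K).
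$$
Combining (1) with Lemma 8 gives
$$
\log G(N)\le CW\big(\Lambda(T)+\log(KN/W)\big)\qquad(N\ge2W). \tag{2}
$$
Since $\Pi(N)\le G(N)$, this proves the growth bound. Lemma 7 gives the VC bound. ∎

## C Proof of the Growth Function Lower Bound (Theorem 2)

### C.1 Primitives

All our constructions have constant embedding dimension and use residual connections. We call the coordinates *registers*. Some hold functions of the position, including the constant $1$. These come from the PE for generators, and are written into the inputs for classifiers. A sublayer with zero output does nothing.

Only finitely many inputs are ever considered. Once the earlier weights are fixed, each register therefore takes finitely many values. This lets us choose the constants $M$ below large enough and $\eta$ small enough.

**Gates.** Let $u,v$ be affine functions of the registers. For small $\eta>0$ and then large $M$,
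$$
v\cdot\mathbf 1[u\ge0]=\mathrm{ReLU}\big(v+M(u+\eta)\big)-\mathrm{ReLU}\big(M(u+\eta)\big).
$$
One FFN with $O(m)$ parameters can add $m$ such gates to the registers. In particular it can:

- make affine updates, by taking $u=0$;
- evaluate any function of an integer $0\le z<m$, as a combination of the steps $\mathbf 1[z\ge a]$;
- multiply $v$ by such an integer, since $zv=\sum_{a=1}^{m-1}v\,\mathbf 1[z\ge a]$.

**Fetching.** Suppose position $q$ holds $q$, an integer label $g_q$, and $g_q^2$. Let $r$ be an affine function of the query's registers. A head can use the score $M(2rg_q-g_q^2)+q$. If exactly one visible label is nearest to $r$, the unique maximizer is the last visible position with that label. The head copies registers from there.

**Reading a bit.** Let $Q=2^b$, $0\le y<Q$ and $0\le i<b$. The integer $by+i<Q^2$ determines $\mathrm{bit}_i(y)$, so $O(Q^2)$ gates compute this bit. Alternatively, if at least $Q^2$ positions are visible, we store the bit in the PE of position $by+i$ and fetch it with $O(1)$ parameters.

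**Storing labels.** Every construction shatters inputs indexed by triples $(j,k,i)$ with $0\le j<n$, $0\le k<\gamma$ and $0\le i<b$. Here $n=\lfloor c_1W\rfloor$. We choose $c_1$ small first, and then $C_0$ large. Given labels $Y_{j,k,i}\in\{0,1\}$, put
$$
y_{j,k}=\sum_iY_{j,k,i}2^i,\qquad \omega_k=Q^{\gamma-1-k},\qquad a_j=\sum_ky_{j,k}\,\omega_k. \tag{3}
$$
One FFN with $O(n)$ parameters computes $a_j$ from $j$. It remains to find the base-$Q$ digit $y_{j,k}$ and read its $i$-th bit. The architecture, including the PE, never depends on the labels.

### C.2 Extracting Digits with Depth

The next lemma combines the constructions of Bartlett et al. (2019) and YSL.

**Lemma 9.** *Suppose the output position holds $(j,k,i)$ and sees $t$ positions. Then $Y_{j,k,i}$ can be computed with $\gamma=\lfloor L/4\rfloor$ and $c\log(tW/L)\le b\le\log(tW)$, using $L/2+O(1)$ single-head blocks and $O(c_1W+L)$ parameters. All but $O(\sqrt{WL})$ of these parameters lie in $O(1)$ blocks.*

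*Proof.* Let $Q=2^b$ be the largest power of two with $Q^2\le\max\{4,t,c_1W/L\}$. Start with $r=a_j$. In stage $u=0,\dots,\gamma-1$, the register $r$ is an integer in $[0,Q\omega_u)$. One block computes $y=\lfloor r/\omega_u\rfloor$ as follows.

- If $Q^2\le t$, fetch the index of the position nearest to $(r+\frac12)/\omega_u-\frac12$. This number lies strictly between $y-\frac12$ and $y+\frac12$.
- Otherwise, use $y=\sum_{a=1}^{Q-1}\mathbf 1[r\ge a\omega_u]$.

A second block subtracts $\omega_uy$ from $r$, adds $y\,\mathbf 1[k\ge u]-y\,\mathbf 1[k\ge u+1]$ to an accumulator, and clears $y$. By (3), the accumulator ends at $y_{j,k}$. Read its $i$-th bit, by fetching in the first case and by gates in the second.

In the first case, the stages cost $O(L)$ parameters. In the second, they cost $O(LQ)$ and the bit reader costs $O(Q^2)$, where $Q^2\le\max\{4,c_1W/L\}$. Both claims about the parameters follow. ∎

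**Proof of Theorem 2.** Put $(j,k,i)$ in the last input vector, apply Lemma 9 with $t=T$, and threshold the resulting bit at $\frac12$. This shatters $n\gamma b=\Omega(WL\log(TW/L))$ inputs. Hence $\log\Pi(N)\ge\min\{N,n\gamma b\}$.

The same architecture can skip the stages and output $\mathbf 1[a_j>k]$. On inputs with $0\le j<n$ and $0\le k<\lfloor N/n\rfloor$, this gives at least $\lfloor N/n\rfloor^n$ labelings. So $\log\Pi(N)=\Omega(W\log(N/W))$ as well. The larger of the two bounds gives the stated one.

Finally, the architecture has $\Theta(W)$ parameters, and all but a fraction $O(\sqrt{L/W})$ of them lie in $O(1)$ groups. Thus $\mathcal E=O(1+\sqrt{L/W}\log L)$, which is $O(1)$ for $W\ge L\log^2L$. ∎

## D Proofs of the Sample Complexity Upper Bounds

Consider the binary loss class formed by the functions $\ell_f(X,O)=\mathbf 1[\mathrm{obs}_f(X)\ne O]$. It suffices to show that its growth function satisfies
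$$
\log\Pi_{\rm loss}(N)=O(V+W\log(N/W))\qquad(N\ge2W). \tag{4}
$$
To see this, regard each training pair as an example with label $0$. These labels are realized by $\ell_{f_*}$, and zero loss implies a correct answer. Lemma 7 then gives the bound for $\mathrm{Cons}$ and shows that the loss class has VC dimension $O(V)$.

Now run $\mathrm{Cons}$ on the subsamples of (F3). With probability at least $1-\delta$, more than half of the resulting generators have zero loss on all but an $\varepsilon$ fraction of prompts. On those prompts their most frequent answer is correct. This gives the bound on $m^*$.

### D.1 Arbitrary Hidden Steps (Theorem 3)

For a pair $(X,O)$, list the contexts $X\Vert Z[{:}t]$, where $0\le t<T'$ and $Z$ is any completion of $O$ at the hidden steps. There are at most $T'K^{T_{\rm hid}}$ of them.

A rollout stays within this list until its first disagreement with $O$. Hence the predictions of $f$ on the list determine $\ell_f(X,O)$. Apply Theorem 1 to $NT'K^{T_{\rm hid}}$ contexts of length at most $T_{\rm ctx}$. Since $\log T'\le\Lambda(T_{\rm ctx})$, this gives (4). ∎

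### D.2 Unique-Hard Attention (Theorem 5, Part 1)

Let $\Gamma=(h+1)^L$ and $g=3\Gamma$. If $g>T'$, then $T'\log K\le3\Phi(\Gamma)$ and Theorem 3 suffices. So assume $g\le T'$.

For a prompt $X$, let $\mathcal C_X$ be the set of pruned inputs with the following two properties:

- Every $J_k$ contains all prompt positions, which carry the tokens of $X$.
- Every $J_k$ contains at most $g2^{-k}$ of the $T'$ generated positions, which carry arbitrary tokens.

There are at most $(eKT'/g)^g$ choices for $J_0$ and its tokens. There are then at most $\prod_{k\ge0}2^{g2^{-k}}=4^g$ choices for the remaining sets. Therefore
$$
\log|\mathcal C_X|\le g\log(4eKT'/g)=O(\Phi(\Gamma)). \tag{5}
$$

**Lemma 10.** *If $\theta$ and $\theta'$ have the same transcript on every member of $\mathcal C_X$, then they generate the same trace from $X$.*

*Proof.* Fix any context $x$ that extends $X$ and has length below $T_{\rm ctx}$. We show that $\theta$ and $\theta'$ predict the same token on $x$.

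Suppose they make the same attention selections on $x$, at all positions, in blocks $1,\dots,\ell$. This holds trivially for $\ell=0$. For a set $A$ of at most three positions, define a pruned input $x[A,\ell]$, with the tokens of $x$, as follows:

- For $k\ge\ell$, the set $J_k$ consists of $A$ and the prompt positions.
- For $k=\ell,\dots,1$, the set $J_{k-1}$ consists of $J_k$ and all positions that its members select in block $k$ of the run on $x$.

By causality, prompt positions select only prompt positions. So $J_k$ contains at most $3(h+1)^{L-k}\le g2^{-k}$ generated positions, and $x[A,\ell]\in\mathcal C_X$.

For either parameter vector and each $k\le\ell$, the representations on $J_k$ after block $k$ are the same in the pruned run as in the run on $x$. This follows by induction on $k$. Every position of $J_{k-1}$ has its correct representation, and the leftmost maximizer over all visible positions remains the leftmost maximizer in any subset that contains it.

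Suppose $\ell<L$, and that some head of block $\ell+1$ at position $i$ selects $p$ under $\theta$ and $p'\ne p$ under $\theta'$. By symmetry assume $p<p'$. The score of $p$ minus the score of $p'$ is then nonnegative under $\theta$ and negative under $\theta'$. The same difference is tested on $x[\{i,p,p'\},\ell]$, contradicting the equality of transcripts.

By induction, the selections agree in all $L$ blocks. Now let $A$ consist of the last position of $x$. The final round on $x[A,L]$ compares exactly the logits computed on $x$, so the predictions agree. ∎

By Lemma 10, the losses on $N$ examples are determined by the joint transcript on at most $N\max_X|\mathcal C_X|$ pruned inputs. Combining (2), (5) and $\log K\le\Phi(\Gamma)$ gives (4). ∎

## E Proofs of the Sample Complexity Lower Bounds

In every construction below, the answers shatter a set of prompts and all other observed tokens are $0$. Learning on this set is ordinary binary learning, so (F4) applies. We give one architecture for each of the two main terms. The one that shatters the larger set witnesses their sum, up to a factor of two.

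The embedding places the token $z_q$ at position $q$ in a register. To emit the integer $z$ held in a register, give token $a$ the logit $2az-a^2$. The embedding and decoder together cost $O(K)$ parameters.

### E.1 Average-Hard Attention (Theorem 4)

**Reading the prompt.** The prompt lists $j,k,i$ in binary and is padded with zeros. In both constructions $n\le W$, $\gamma\le\max\{L,T'\}$ and $b\le\log(T_{\rm ctx}W)$. The condition $T\ge C_0\log(WT')$ therefore leaves enough room.

The PE holds the place value of each binary digit, in one of three registers. Gates multiply it by the token. A head with score $\mathbf 1[q<T]$ averages these products over exactly the $T$ prompt positions. After scaling by $T$, every position $p\ge T-1$ holds $(j,k,i)$.

**The depth term.** Apply Lemma 9 with $t=T_{\rm ctx}-1$. Using a PE flag for position $T_{\rm ctx}-2$, emit its result at the last step and $0$ at all earlier steps. This shatters $\Omega(WL\log(T_{\rm ctx}W/L))$ prompts.

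**The hidden-token term.** Assume $T_{\rm hid}\ge1$ and set $\gamma=T_{\rm hid}$. Let $Q=2^b$ be the largest power of two with $Q^2\le\max\{4,K\}$. Then $Q\le K$ and $b=\Omega(\log K)$.

Number the hidden positions $0,\dots,\gamma-1$ from left to right. If $q$ is hidden position number $u$, give it the weight $v_q=\omega_u$. All other positions have $v_q=0$. Put
$$
S_p=\sum_{q\le p}z_qv_q.
$$
After looking up $a_j$, use gates to compute $a_j\mathbf 1[q=T-1]-z_qv_q$ at each position $q$. A head with constant score then delivers $(a_j-S_p)/(p+1)$ to every position $p\ge T-1$.

The PE of position $p$ holds $v_{p+1}/(p+1)$. The common positive denominator does not affect comparisons, so $Q-1$ gates compute
$$
z=\sum_{a=1}^{Q-1}\mathbf 1\big[a_j-S_p\ge a\,v_{p+1}\big]. \tag{6}
$$
When position $p+1$ is hidden, the generator emits $z$. Suppose the first $u$ hidden tokens are $y_{j,0},\dots,y_{j,u-1}$. Then (3) gives $\lfloor(a_j-S_p)/\omega_u\rfloor=y_{j,u}$, so (6) emits $y_{j,u}$ next. By induction, the hidden tokens are the digits of $a_j$.

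Label the hidden positions by their numbers and all other positions by $-1$. At the last step, fetch the token with label $k$ and emit its $i$-th bit, which is $Y_{j,k,i}$. At all other observed steps emit $0$. Gates on PE flags choose among these three outputs.

The construction has constant depth and $O(n+K)$ parameters. It shatters $n\gamma b=\Omega(WT_{\rm hid}\log K)$ prompts. ∎

### E.2 Unique-Hard Attention (Theorem 5, Part 2)

Partition the positions into consecutive *segments*, numbered $0,\dots,R-1$. Each segment has a weight vector of constant dimension, and segment $0$ has weight zero. Write $g_q$ for the segment containing $q$, and $\mathbf v_q$ for its weight.

Call a context *regular* if, in every segment of length greater than one, the tokens present have the form $1\cdots10\cdots0$. Either run may be empty. A segment of length one may hold any token.

**Lemma 11 (Prefix Sums).** *Let $\rho=\lceil\log_{h+1}R\rceil$. On regular contexts, $\rho+2$ blocks with at most $h$ heads each and $O(K+h\rho)$ parameters compute, at every position $p$, both*
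$$
\sum_{q\le p}z_q\mathbf v_q\qquad\text{and}\qquad\sum_{q\le p,\ g_q=g_p}z_q.
$$

*Proof.* Let $o_q\ge1$ be the rank of $q$ within its segment. By regularity, the second sum equals the maximum of $z_qo_q$ over the same positions.

The PE holds $o_q$ and $o_q\mathbf v_q$, and the first block multiplies them by $z_q$. In the second block, a head with score $Mg_q+z_qo_q$ copies both products from a maximizing position in the current segment. This gives the second sum. It also gives the contribution $U_p$ of the current segment to the first sum.

Suppose $U_p$ covers the last $(h+1)^r$ segments up to position $p$. In the next block, head $a\in\{1,\dots,h\}$ fetches $U$ from the last position of segment $g_p-a(h+1)^r$. If this index is not positive, the fetch lands in segment $0$, where $U=0$. Adding the $h$ results to $U_p$ makes it cover the last $(h+1)^{r+1}$ segments. After $\rho$ such blocks, $U_p$ is the first sum. ∎

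**The depth term.** After the initial segment of weight zero, write $j,k,i$ in unary in three segments. All remaining positions form one segment of zeros. The prompt fits, because $1+n+\gamma+b\le T$.

Lemma 11 recovers $(j,k,i)$ in constant depth, and we finish as in Appendix E.1. This shatters $\Omega(WL\log(T_{\rm ctx}W/L))$ prompts. Since $T\ge L$, that number is $\Omega(WL\log(T_{\rm ctx}W))$.

**The hidden-token term.** If $T'=1$, then $\Phi=\log K$ and the depth term dominates. Otherwise put
$$
\gamma=\min\{(h+1)^{L-C_0},\,T'-1\},\qquad B=\lfloor(T'-1)/\gamma\rfloor.
$$
Let $Q=2^b$ be the largest power of two with $Q^2\le\max\{4,K,B\}$. Then $b=\Omega(\log(KT'/\gamma))$.

The trace starts with $\gamma$ *digit segments*, followed by zeros until the answer. There are two cases:

- **(a)** If $Q^2\le\max\{4,K\}$, each digit segment has length one.
- **(b)** Otherwise $Q^2\le B$, and each digit segment has length $Q-1$.

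In both cases the digit segments fit into the first $T'-1$ steps.

The prompt consists of the initial segment, then $j$ and $i$ in unary, then $k$ in binary with one segment per bit, and then zeros. It fits because $T\ge C_0(W+\log T')$. The total number of segments is at most $2\gamma+5\le8\gamma$, so Lemma 11 uses at most $L-C_0+5$ blocks.

Use weight vectors with four coordinates. The first three recover $j$, $k$ and $i$ from the prompt. The fourth, $v_q$, equals $\omega_u$ on digit segment $u$ and is zero elsewhere. On a regular context, every position $p\ge T-1$ thus obtains $(j,k,i)$ and $S_p=\sum_{q\le p}z_qv_q$. It then looks up $a_j$.

Suppose position $p+1$ lies in a digit segment. In case (a) the generator emits (6). In case (b) it emits $\mathbf 1[a_j-S_p\ge v_{p+1}]$.

We check by induction that digit segment $u$ sums to $y_{j,u}$ and that the context stays regular. When this segment begins, the earlier digits have been subtracted, so $\lfloor(a_j-S_p)/\omega_u\rfloor=y_{j,u}$. In case (a) the emitted token is $y_{j,u}$. In case (b) each emitted $1$ lowers $a_j-S_p$ by $\omega_u$. The segment therefore consists of exactly $y_{j,u}\le Q-1$ ones followed by zeros.

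At the last step, fetch the second sum of Lemma 11 from the last position of digit segment $k$. It equals $y_{j,k}$, and the generator emits its $i$-th bit. In case (a), reading the bit takes $O(K)$ gates. In case (b) it takes one fetch, since at least $B\ge Q^2$ positions are visible.

The depth is $L-C_0+O(1)\le L$, and the number of parameters is $O(n+K+hL)\le W$. The number of shattered prompts is
$$
n\gamma b=\Omega\big(W\,\Phi((h+1)^{L-C_0})\big).\qquad∎
$$
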